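# Matching Bounds on Set-Membership Estimation for Linear Systems with Smooth Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-membership observer of Jesse, Sun and Hwang assumes an unknown input with bounded derivatives, but exploits this only in the strongly observable subsystem. We determine how much known derivative bounds can improve the estimate of the weakly unobservable subsystem. Consider a detectable linear time-invariant system with continuously measured output and no invariant zero on the imaginary axis, whose input derivatives of orders $0,\dots,l$ are bounded by one. We identify the smallest ultimate error set in all directions, up to factors independent of $l$. If the unstable zeros are simple, each such zero $z$ contributes an exponentially small semi-axis of order $\sqrt l/|b_l(z)|$, where $b_l$ is the Butterworth polynomial. The lower bound holds for every causal observer. A linear observer of order $O(l)$ attains it up to an arbitrarily small additive tolerance. Matching bounds are also obtained when the input has a bounded nonsmooth component.

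## I. Introduction

A set-membership observer returns a set that is certain to contain the state of a system driven by unknown but bounded inputs. To judge such an observer, one needs to know how small this set could be, given the same measurements and prior information.

*Related works:* Jesse, Sun and Hwang [1] estimate the strongly observable part of the state from output derivatives, for which they assume that the input has $l$ bounded derivatives. They enclose the weakly unobservable part by an ellipsoidal recursion that uses amplitude bounds only. They give conditions for boundedness and do not address optimality.

For unrestricted inputs, an unstable invariant zero rules out a convergent observer [2]. One remedy is to delay the estimate, which reduces the error exponentially in the delay [3], [4]. Another is to restrict the input to special signal types [5]. For frequency-weighted energy bounds, the cost of an unstable zero is classically expressed through an outer function evaluated at that zero [6], [7]. That principle suggests our exponential rate, but it does not give the order of the error under pointwise bounds.

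Worst-case optimal differentiation under a derivative bound is studied in [8]. High-order asymptotics of related extremal problems on a half-line were obtained by Kalyabin in the $L^2$ setting [9], [10].

*Contributions:* For detectable systems without imaginary zeros, we prove the following.

1. We give an explicit ellipsoid that describes the optimal ultimate error up to constant factors (Theorems 1 and 2). The factors are uniform in the smoothness order $l$ and in the size $\nu\in[0,1/2]$ of a nonsmooth input component.
2. This ellipsoid shows where [1] can be improved. Smoothness is unnecessary for the strongly observable part, and it gains at most a constant factor on the subspace reachable with zero output. On the unstable zero dynamics, it gains a factor exponential in $l$ when $\nu=0$.
3. For arbitrary derivative bounds, we determine the error on the unstable zero dynamics up to a power of its logarithm. We also characterize when the set estimate can shrink to a point (Theorem 3).

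To our knowledge, these minimax bounds are new. The tools are classical. Pairing Carlson's inequality with van der Corput's lemma is the standard route to square-root growth of Fourier $L^1$ norms [11]. The proof of Theorem 3 adapts the complex-analytic proof of the Denjoy–Carleman theorem [12].

Section II states the problem and Section III constructs the observer. Section IV proves the lower bound and treats general derivative bounds. Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Problem Setup

We write $\|\cdot\|$ for the 2-norm, $\mathbb B$ for its unit ball, and $\mathcal E(c,K)=c+K^{1/2}\mathbb B$. The $L^p$ norm of a function is $\|\cdot\|_p$. For a stable proper transfer matrix $H$, the zero-state response to $f$ is $H(\partial)f$.

Consider the system

$$\Sigma:\quad \dot x=Ax+Bw,\qquad y=Cx+Dw,\qquad t\ge0. \tag{1}$$

**Assumption 1.** An integer $l\ge1$ and a number $\nu\in[0,1/2]$ are known such that $w\in\mathcal W_{l,\nu}$. This means that $w=w_a+w_b$, where $w_a$ is $C^l$, $w_b$ is measurable, and for all $t\ge0$,

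$$\|w_a^{(j)}(t)\|\le1\quad(0\le j\le l),\qquad \|w_b(t)\|\le\nu .$$

**Assumption 2.** $x(0)\in\mathcal E(0,K_0)$, where $K_0\succ0$.

**Assumption 3.** The pair $(A,C)$ is detectable, and $\Sigma$ has no invariant zero on the imaginary axis.

The smooth inputs of [1] correspond to $\nu=0$. Known centers can be removed by subtracting a nominal trajectory, and a constant input shape matrix can be absorbed into $B$ and $D$. Derivative bounds $\Omega^j$ reduce to Assumption 1 by a change of time scale, which replaces each zero $z$ by $z/\Omega$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\Sigma$ and $K_0$. The symbol $o(1)$ denotes a term that, for a fixed design, tends to zero as $t\to\infty$ uniformly over admissible $(x(0),w)$.

A *valid observer* is any rule that maps $y|_{[0,t]}$ to a set containing $x(t)$ for every admissible $(x(0),w)$. Let $\mathcal X(t)$ be the set of states $x(t)$ of admissible trajectories with $y=0$ on $[0,t]$. On the zero output, every valid observer must return a superset of $\mathcal X(t)$. We seek a set that fits inside $\mathcal X(t)$ and, after a constant dilation, ultimately bounds the error of some observer for all outputs.

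The Butterworth polynomial is

$$b_l(s)=\prod_{k=1}^l(s-p_k),\qquad p_k=e^{i\pi(2k+l-1)/(2l)}.$$

It is real and Hurwitz, with $b_l(0)=1$ and $|b_l(i\omega)|^2=1+\omega^{2l}$. Define

$$\kappa=\nu^{1/l},\qquad \mu=l(1-\kappa),\qquad T(s)=\frac{b_l(s)}{b_l(\kappa s)}. \tag{2}$$

Then $1/2\le1-\kappa^l\le\mu\le l$. For $\nu=0$, we have $\mu=l$ and $T=b_l$.

## III. Observer Design

We first refine the decomposition used in [1]. We then estimate each block and combine the estimates.

### A. System Decomposition

**Lemma 1 (Morse Form).** *Under Assumption 3, there are state coordinates $x=\mathrm{col}(x_1,x_r,x_s,x_u)$, matrices $F$ and $J=\mathrm{col}(J_1,J_r,J_s,J_u)$, and an invertible $U$ such that, with $w=Fx+U\,\mathrm{col}(u_1,u_r)$,*

$$\begin{aligned}
\dot x_1&=A_1x_1+B_1u_1-J_1y, & y&=C_1x_1+D_1u_1,\\
\dot x_r&=A_rx_r+B_ru_r-J_ry,\\
\dot x_s&=Z_sx_s-J_sy, & \dot x_u&=Zx_u-J_uy .
\end{aligned} \tag{3}$$

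*The pencil $\begin{bmatrix}sI-A_1&-B_1\\ C_1&D_1\end{bmatrix}$ has full column rank for every $s\in\mathbb C$, and $(A_r,B_r)$ is controllable. The eigenvalues of $Z_s$ and $Z$ are the invariant zeros in the open left and right half-planes, respectively.*

*Proof.* This is the canonical form of [13], extended to $D\ne0$ in [14], with the zero dynamics split into stable and unstable parts. ∎

We use these coordinates from now on. The blocks have dimensions $n_1,n_r,n_s,n_u$, any of which may be zero. The weakly unobservable subspace is $\{x_1=0\}$, and the $x_r$ subspace is the part of it reachable with zero output. The ellipsoid that governs the problem is

$$\mathcal K=\left\{x:\ x_1=0,\ x_s=0,\ \|x_r\|^2+\frac{\|T(Z)x_u\|^2}{\mu}\le1\right\}. \tag{4}$$

Fix $L$ such that $A_L=A-LC$ is Hurwitz, put $B_L=B-LD$, and run

$$\dot{\bar x}=A\bar x+Lv,\qquad v=y-C\bar x,\qquad \bar x(0)=0. \tag{5}$$

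The error $e=x-\bar x$ satisfies $\dot e=A_Le+B_Lw$, so $\|e\|,\|\dot e\|\lesssim1$. Equivalently, $\dot e=Ae+Bw-Lv$ with $v=Ce+Dw$. Hence $(e,w,v)$ satisfies (3) with $-J$ replaced by $G=-(J+L)$ and with $u_1,u_r$ defined from $w-Fe$. In particular,

$$\dot e_s=Z_se_s+G_sv,\qquad \dot e_u=Ze_u+G_uv. \tag{6}$$

It remains to estimate $e$ from the innovation $v$, which is bounded even when $A$ is unstable.

### B. Observer for the Strongly Observable Part

The next result is a form of almost input decoupling [15]. We include a proof to show that it needs no smoothness.

**Proposition 1.** *Under Assumptions 1–3, for every $\epsilon>0$ there is a stable filter with input $v$ whose output satisfies $\|e_1-\hat e_1\|\lesssim\epsilon+o(1)$. Its order depends only on $\Sigma$.*

*Proof.* The pencil in Lemma 1 has a polynomial left inverse. Let $[N_a(s)\ \ N_b(s)]$ be its first $n_1$ rows, and let $d$ exceed their degree. In the Laplace domain, $e_1=(N_aG_1+N_b)v+N_ae_1(0)$. Let $\hat e_1$ be the response of $(N_aG_1+N_b)/(1+\epsilon s)^d$ to $v$. Then

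$$\hat e_1=(1+\epsilon\partial)^{-d}e_1+o(1).$$

The impulse response of $(1+\epsilon s)^{-d}$ is a probability density with mean $d\epsilon$. The error is therefore at most $d\epsilon\|\dot e\|_\infty+o(1)$. ∎

### C. Observer for the Weakly Unobservable Part

Take $\hat e_r=0$ and $\hat e_s=(\partial I-Z_s)^{-1}G_sv$. Then $\|e_r-\hat e_r\|\lesssim1$ and $e_s-\hat e_s=o(1)$.

For the unstable block, suppose first that $\nu>0$. Define

$$S(s)=\frac{1+s^2}{(1+s)^3}\,T(s),\qquad Q(s)=\big(S(s)I-S(Z)\big)(sI-Z)^{-1}.$$

The singularities of $Q$ at the eigenvalues of $Z$ are removable. Indeed, if $S(s)=C_S(sI-A_S)^{-1}B_S$ is a minimal realization, then

$$\frac{S(s)-S(\zeta)}{s-\zeta}=-C_S(sI-A_S)^{-1}(\zeta I-A_S)^{-1}B_S ,$$

and $Q(s)$ is this function of $\zeta$ evaluated at $Z$. Thus $Q$ is stable and strictly proper, of order at most $(l+3)n_u$. Since $S$ has no zero in the open right half-plane, we may set

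$$\hat e_u=-S(Z)^{-1}Q(\partial)G_uv. \tag{7}$$

The accuracy of (7) rests on the following bound.

**Lemma 2.** *For $0<\nu\le1/2$ and $w\in\mathcal W_{l,\nu}$, one has $\|S(\partial)w\|\lesssim\sqrt\mu+o(1)$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Under Assumptions 1–3, there is a stable filter of order at most $(l+3)n_u$, with input $v$, such that*

$$\|T(Z)(e_u-\hat e_u)\|\lesssim\sqrt\mu+o(1). \tag{8}$$

*Proof.* Let $\nu>0$. By (6), $G_uv=(sI-Z)e_u-e_u(0)$ in the Laplace domain. Substituting this into (7) gives

$$S(Z)(e_u-\hat e_u)=S(\partial)e_u+o(1). \tag{9}$$

Because $S$ is scalar, $S(\partial)e=(\partial I-A_L)^{-1}B_LS(\partial)w+o(1)$. Lemma 2 therefore bounds the right side of (9). Finally, $T(Z)=(I+Z)^3(I+Z^2)^{-1}S(Z)$, which yields (8).

For $\nu=0$, use the filter designed for a small $\tilde\nu>0$, with parameters $\tilde\kappa,\tilde\mu,\tilde T$. Choose $\tilde\nu$ so that $\|b_l(\tilde\kappa Z)\|\le2$. The bound carries over because $\mathcal W_{l,0}\subset\mathcal W_{l,\tilde\nu}$, $\tilde\mu\le l$ and $b_l(Z)=b_l(\tilde\kappa Z)\tilde T(Z)$. ∎

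### D. Fusion of the Estimates

**Theorem 1 (Attainable Error Set).** *Under Assumptions 1–3, there is $c_2>0$, depending only on $\Sigma$ and $K_0$, with the following property. For every $\delta>0$, there are a stable linear time-invariant observer of order $O(l)$ and a time $t_0$ such that every admissible trajectory satisfies*

$$x(t)\in\hat x(t)+c_2\mathcal K+\delta\mathbb B\qquad\text{for all }t\ge t_0 .$$

*Proof.* Put $\hat x=\bar x+\mathrm{col}(\hat e_1,\hat e_r,\hat e_s,\hat e_u)$. By Proposition 2 and the bound on $e_r$, the errors in the blocks $r$ and $u$ together lie in $c_2\mathcal K$, up to $o(1)$. Choose $\epsilon$ in Proposition 1 so that its persistent error is at most $\delta/2$. Then choose $t_0$ so that all $o(1)$ terms sum to at most $\delta/2$. ∎

The gains and the time $t_0$ may depend on $l$, $\nu$ and $\delta$. Before $t_0$, stability confines the error to a fixed ball, so the construction gives a valid observer.

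**Remark 1.** For $\nu>0$, the bound (8) also tolerates additional sensor noise $d_y$ with $\|d_y\|\le\nu$. Such noise adds $-Ld_y$ to $\dot e$ and $-Q(\partial)J_ud_y$ to the right side of (9). Appendix A shows that the impulse response $h$ of $S$ satisfies $\nu\|h\|_1\lesssim\sqrt\mu$. The impulse response of $Q$ is $-\int_0^\infty e^{-Z\tau}h(t+\tau)\,d\tau$, so both new contributions are $\lesssim\sqrt\mu$.

## IV. Performance Analysis

We now show that no observer improves on Theorem 1 by more than a constant factor in any direction. An input hidden by an unstable zero grows exponentially up to the present time. It must then admit a continuation that respects all the derivative bounds. The next lemma supplies this continuation.

For $\operatorname{Re}s>0$, define

$$\gamma(s)=\frac2\pi\int_0^1\frac{\arctan(us)}{u}\,du,\qquad \psi(s)=l\big(\gamma(s)-\gamma(\kappa s)\big), \tag{10}$$

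with $\gamma(0)=0$. Since $\operatorname{Re}\arctan s\in(0,\pi/2)$ in this half-plane, $\operatorname{Re}\gamma(s)>0$.

**Lemma 3.** *Let $l\ge1$ and $0\le\nu\le1/2$. Then*

$$2^{-1/2}\le|T(s)e^{-\psi(s)}|\le2^{1/2}\qquad(\operatorname{Re}s>0). \tag{11}$$

*Moreover,*

$$\Phi(s)=\sqrt\mu\,\frac{s}{(1+s)^3}\,e^{-\psi(s)}$$

*is the Laplace transform of a real continuous function $f$ that vanishes for $t\le0$. On $\mathbb R$, this function splits as $f=f_a+f_b$, where $f_a\in C^l$, $\|f_a^{(j)}\|_\infty\lesssim1$ for $0\le j\le l$, and $\|f_b\|_\infty\lesssim\nu$.*

*Proof.* See Appendix B. ∎

**Theorem 2 (Lower Bound for All Observers).** *Under Assumptions 1–3, there is $c_1>0$, depending only on $\Sigma$ and $K_0$, such that*

$$c_1\mathcal K\subset\mathcal X(t)\qquad\text{for every }t\ge0 .$$

*Hence every valid observer returns a superset of $c_1\mathcal K$ on the zero output. For every vector $p$, every causal estimate of $p^Tx(t)$ has worst-case error at least $c_1\max_{x\in\mathcal K}p^Tx$.*

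*Proof.* Fix $t_*\ge0$ and $x^*\in\mathcal K$. We reach the blocks $x_u^*$ and $x_r^*$ separately.

Let $V$ embed the $x_u$ block into the state space. By (3), $(A+BF)V=VZ$ and $(C+DF)V=0$. With $f$ from Lemma 3, put

$$\xi(t)=\int_0^\infty e^{-Z\tau}f(t-t_*+\tau)\,d\tau\ \eta,\qquad w(t)=FV\xi(t), \tag{12}$$

where $\eta=\Phi(Z)^{-1}x_u^*$. Since $f$ vanishes on the negative half-line,

$$\xi(t)=e^{Z(t-t_*)}\Phi(Z)\eta=e^{Z(t-t_*)}x_u^*\qquad(t\le t_*).$$

Thus $x=V\xi$ is a zero-output trajectory on $[0,t_*]$ that ends at $Vx_u^*$.

On a fixed contour in the right half-plane around the spectrum of $Z$, (11) gives $|T\Phi|\gtrsim\sqrt\mu$. Cauchy's formula for matrix functions then gives $\|(T\Phi)(Z)^{-1}\|\lesssim\mu^{-1/2}$, and so

$$\|\eta\|=\|(T\Phi)(Z)^{-1}\,T(Z)x_u^*\|\lesssim1 .$$

Since $e^{-Z\tau}$ is integrable, the splitting $f=f_a+f_b$ places $w$ in a constant multiple of $\mathcal W_{l,\nu}$. It also gives $\|x(0)\|\lesssim1$.

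For the other block, fix $n_r$ distinct frequencies $\omega_k\in(0,1)$ such that no $i\omega_k$ is an eigenvalue of $A_r$. The columns of the matrices $(i\omega_kI-A_r)^{-1}B_r$ span $\mathbb C^{n_r}$. Otherwise, some $p\ne0$ would make $p^*(sI-A_r)^{-1}B_r$ vanish at $n_r$ points. Its numerators have degree below $n_r$, so it would vanish identically, contradicting controllability. We can therefore write

$$x_r^*=\sum_k(i\omega_kI-A_r)^{-1}B_rq_k,\qquad \sum_k\|q_k\|\lesssim1 .$$

Take $u_r=\operatorname{Re}\sum_kq_ke^{i\omega_k(t-t_*)}$ and the corresponding sinusoidal solution $x_r$, with $u_1$ and all other state blocks zero. This trajectory has zero output and satisfies $x_r(t_*)=x_r^*$. All frequencies are below one, so its state and every derivative of its input have norm $\lesssim1$.

Adding the two trajectories and multiplying by a small constant $c_1$ gives an admissible trajectory. The claim about $p^Tx(t)$ follows because $c_1x^*$ and $-c_1x^*$ are both consistent with the zero output. ∎

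**Corollary 1 (Rates).** *Suppose also that $Z$ is diagonalizable. Up to constant factors, the semi-axes of $\mathcal K$ in the $x_u$ block are the numbers $\sqrt\mu/|T(z)|$, where $z$ runs over the unstable zeros with multiplicity. With $\chi(z)=\frac2\pi\operatorname{Re}\arctan z\in(0,1)$,*

$$\frac{\sqrt\mu}{|T(z)|}\asymp
\begin{cases}
\sqrt l\;e^{-l\operatorname{Re}\gamma(z)}, & \nu=0,\\[2pt]
\sqrt{\log(1/\nu)}\;\nu^{\chi(z)}, & \nu>0,\ l\ge\log^2(1/\nu).
\end{cases}$$

*Proof.* A fixed similarity transformation changes singular values by bounded factors, which proves the first claim. The case $\nu=0$ follows from (11). In the other case, let $\lambda=\log(1/\nu)$. Then $\mu=l(1-e^{-\lambda/l})\asymp\lambda$, and

$$\psi(z)=\frac2\pi\int_0^\lambda\arctan(ze^{-\tau/l})\,d\tau=\frac{2\lambda}\pi\arctan z+O(\lambda^2/l).$$

The result again follows from (11). ∎

**Remark 2.** The recursion for the weakly unobservable state in [1] encloses all trajectories compatible with its amplitude bounds. On the zero output, these include $x=Ve^{Z(t-t_*)}\eta$, $w=Fx$ on $[0,t_*]$, for all $\eta$ in a fixed ball. Its estimate therefore has width $\gtrsim1$ in every $x_u$ direction, whatever $l$ and the tuning parameters are. For $\nu=0$, the optimal width decays exponentially in $l$.

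We next allow arbitrary derivative bounds. Let $M_0=1$ and $M_j\in(0,\infty]$ for $j\ge1$. Let $\mathcal W_M$ consist of the inputs whose distributional derivatives satisfy $\|w^{(j)}\|_\infty\le M_j$ whenever $M_j<\infty$. Define

$$\Upsilon(\omega)=\sup_{j\ge0}\frac{|\omega|^j}{M_j},\qquad 
\Lambda(s)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s\ \log\Upsilon(\omega)}{|s-i\omega|^2}\,d\omega\in[0,\infty].$$

For this input class, put $\varrho_M=\limsup_{t\to\infty}\sup_{x\in\mathcal X(t)}\|x_u\|$.

**Theorem 3 (General Derivative Bounds).** *Let Assumptions 2 and 3 hold, with inputs in $\mathcal W_M$.*

*(a) Suppose $n_u>0$. Let $\Lambda_*$ be the minimum of $\Lambda$ over the unstable zeros, and let $q$ be the size of the largest Jordan block of $Z$. Then, with constants independent of $M$,*

$$e^{-\Lambda_*}\lesssim\varrho_M\lesssim(1+\Lambda_*)^qe^{-\Lambda_*}.$$

*Both bounds are read as zero if $\Lambda_*=\infty$.*

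*(b) There is a valid observer whose set diameter tends to zero, uniformly over admissible trajectories, if and only if $n_r=0$ and either $n_u=0$ or*

$$\int_1^\infty\frac{\log\Upsilon(\omega)}{\omega^2}\,d\omega=\infty. \tag{13}$$

*Proof.* See Appendix C. ∎

Condition (13) is the Denjoy–Carleman condition for quasi-analyticity. For $M_j=(j!)^\alpha$ with $\alpha>0$, it holds exactly when $\alpha\le1$. We do not claim that the observer in part (b) is finite-dimensional.

## V. Examples

Both examples are evaluated analytically.

### A. Example 1: One Unstable Zero

For $z>0$, consider

$$\dot x=-x+w,\qquad y=-(1+z)x+w.$$

Then $\dot x=zx+y$, so the whole state is weakly unobservable. Repeated differentiation gives

$$x=-\sum_{j<l}z^{-j-1}y^{(j)}+z^{-l}x^{(l)}.$$

Dropping the last term leaves a worst-case error of order $z^{-l}$, which does not decay when $z\le1$. For $\nu=0$, the optimal error $\sqrt l\,e^{-l\gamma(z)}$ decays for every $z>0$.

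For $z=1$, the exponent $\gamma(1)=0.5831\ldots$ is $2/\pi$ times Catalan's constant. The optimal ultimate error is therefore of order

$$\sqrt l\,(0.558\ldots)^l .$$

If $\nu>0$, it is of order $\sqrt{\nu\log(1/\nu)}$ for all $l\ge\log^2(1/\nu)$, so further smoothness does not help.

For small $z$, we have $\gamma(z)=2z/\pi+O(z^3)$, whereas a delay $\tau$ reduces the error by $e^{-z\tau}$. At a slow zero, each bounded derivative is thus worth about $2/\pi$ time units of delay.

### B. Example 2: No Gain from Smoothness

The second example of [1] is

$$\begin{aligned}
\dot\zeta_1&=2\zeta_1+\zeta_2+\zeta_3+w_1+w_2, & \dot\zeta_2&=-17\zeta_2+w_2,\\
\dot\zeta_3&=-20\zeta_3+w_1+w_2, & y&=\zeta_1 .
\end{aligned}$$

Zero output forces $w_1=-w_2-\zeta_2-\zeta_3$. The remaining dynamics, $\dot\zeta_2=-17\zeta_2+w_2$ and $\dot\zeta_3=-\zeta_2-21\zeta_3$, are controllable. Hence $n_1=1$, $n_r=2$, and there are no zeros.

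By Theorem 2, every valid estimate contains, on the zero output, a disc in the $(\zeta_2,\zeta_3)$ plane whose radius is independent of $l$, $\nu$ and $t$. In these coordinates, a bounded estimate can be improved only by a constant factor.

## VI. Conclusion

For detectable linear time-invariant systems without imaginary zeros, the ellipsoid (4) gives the best ultimate accuracy under Assumptions 1 and 2, up to constants independent of $l$ and $\nu$. Derivative bounds change the order of the optimal error only on the unstable zero dynamics, where a linear filter built from the Butterworth polynomial attains that order. The lower bound also covers observers that sample the output. A matching upper bound for a fixed sampling period, and the exact leading constants, remain open.

## Appendix A: Proof of Lemma 2

Let $a(\omega)=(1+\omega^{2l})^{1/2}$, so that

$$|T(i\omega)|=a(\omega)/a(\kappa\omega)\le\min\{a(\omega),1/\nu\}.$$

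Define

$$m_0=\frac1{1+\omega^{2l}},\qquad m_1=\frac{(-i\omega)^l}{1+\omega^{2l}},\qquad m_2=\nu,\qquad R(\omega)=\frac{1-\omega^2}{(1+i\omega)^3}.$$

Let $h_j$ be the inverse Fourier transform of $H_j(\omega)=S(i\omega)m_j(\omega)=R(\omega)T(i\omega)m_j(\omega)$. We first show that $\|h_j\|_1\lesssim\sqrt\mu$ for $j=0,1,2$.

We have $|Tm_j|\le1$ and $R,R'\in L^2$. Thus $\|H_j\|_2\lesssim1$, and the term of $H_j'$ containing $R'$ has $L^2$ norm $\lesssim1$. For the other two terms we use

$$|R(\omega)|\le\sqrt2\,\frac{\big|1-|\omega|\big|}{1+\omega^2}. \tag{14}$$

*The term containing $m_j'$.* It suffices to treat $j=0,1$ and $\omega>0$. There $|m_j'|\le l\omega^{l-1}/a(\omega)^2$, so

$$|1-\omega|\,|Tm_j'|\le\frac{l\omega^{l-1}|1-\omega|}{a(\omega)a(\kappa\omega)}.$$

For $\omega\le1$, this is at most $l\omega^{l-1}(1-\omega)\le1$. For $\omega>1$, it is at most

$$\frac{l(1-1/\omega)}{a(\kappa\omega)}\le\frac{\mu+l\log^+(\kappa\omega)}{a(\kappa\omega)}\le\mu+1 .$$

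Here we used $\kappa-1/\omega\le\log^+(\kappa\omega)$ and $l\log^+(\kappa\omega)\le\log a(\kappa\omega)$. By (14), this term has $L^2$ norm $\lesssim\mu+1$.

*The term containing $T'$.* Logarithmic differentiation gives

$$\frac{T'(s)}{T(s)}=-(1-\kappa)\sum_{k=1}^l\frac{p_k}{(s-p_k)(\kappa s-p_k)}.$$

Since $|p_k|=1$, (14) implies $|R(\omega)|/|i\omega-p_k|\le\sqrt2/(1+\omega^2)$. Put $\sigma_k=-\operatorname{Re}p_k=\sin\frac{(2k-1)\pi}{2l}$. Splitting the integral at $\kappa|\omega|=1/2$ gives

$$\int_{\mathbb R}\frac{d\omega}{(1+\omega^2)^2|i\kappa\omega-p_k|^2}\le2\pi+16\kappa^4\frac{\pi}{\kappa\sigma_k}\lesssim\frac1{\sigma_k}.$$

By convexity of $(\sin u)^{-1/2}$,

$$\sum_k\sigma_k^{-1/2}\le\frac l\pi\int_0^\pi(\sin u)^{-1/2}du\le2l .$$

The triangle inequality and $|Tm_j|\le1$ now bound the $L^2$ norm of this term by a constant times $(1-\kappa)l=\mu$.

Since $\mu\ge1/2$, we have shown that $\|H_j'\|_2\lesssim\mu$. The Cauchy–Schwarz inequality and Plancherel's theorem yield

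$$\|h_j\|_1\le\sqrt{\pi\mu}\,\Big(\|h_j\|_2^2+\mu^{-2}\|t\,h_j\|_2^2\Big)^{1/2}\lesssim\sqrt\mu .$$

The impulse response of $S$ is $h=h_2/\nu$. Hence $\|S(\partial)w_b\|\le\|h_2\|_1$.

Extend $w_a$ to negative times by its Taylor polynomial of degree $l$ at zero, multiplied by a fixed smooth cutoff. The extension $\tilde w$ is $C^l$, and its derivatives up to order $l$ are bounded by a constant depending only on $l$. Since $m_0+(i\omega)^lm_1=1$,

$$h*\tilde w=h_0*\tilde w+h_1*\tilde w^{(l)}.$$

This identity follows from the Fourier transform for compactly supported functions, and it extends to $\tilde w$ by cutoffs and dominated convergence. All three kernels are integrable, so the values at negative times contribute $o(1)$. Therefore $\|S(\partial)w_a\|\le\|h_0\|_1+\|h_1\|_1+o(1)$. ∎

## Appendix B: Proof of Lemma 3

We have $\gamma'(s)=\frac{2}{\pi s}\arctan s$. The singularities of $\arctan$ at $\pm i$ are logarithmic, so $\gamma$ extends continuously to $\operatorname{Re}s\ge0$. The identity $\arctan s+\arctan(1/s)=\pi/2$ gives

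$$\gamma(s)=\log s+\gamma(1/s). \tag{15}$$

The power series of $\gamma$ shows that $\gamma(i\omega)$ is imaginary for $|\omega|\le1$. Together with (15), this gives $\operatorname{Re}\gamma(i\omega)=\log^+|\omega|$.

The function $\rho=b_le^{-l\gamma}$ has no zeros in the closed right half-plane and tends to one at infinity. On the imaginary axis, $1\le|\rho|\le\sqrt2$. The maximum principle, applied to $\rho$ and $1/\rho$, extends these bounds to the half-plane. Since $T(s)e^{-\psi(s)}=\rho(s)/\rho(\kappa s)$, we obtain (11).

By (15), $\Phi(s)=O(|s|^{-2})$ in the closed right half-plane. Consequently,

$$f(t)=\frac1{2\pi}\int_{\mathbb R}\Phi(i\omega)e^{i\omega t}d\omega$$

is real and continuous, vanishes for $t\le0$, and has Laplace transform $\Phi$. Let $f_a$ be the part of this integral over $|\omega|<1/\kappa$, and let $f_b$ be the rest. If $\kappa=0$, then $f_b=0$.

The modulus $|e^{-\psi(i\omega)}|$ equals $\max\{1,|\omega|\}^{-l}$ for $|\omega|<1/\kappa$, and it equals $\nu$ otherwise. In particular, $f_a\in C^l$. Put

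$$\theta(\omega)=\operatorname{Im}\gamma(i\omega),\qquad \Theta(\omega)=l\big(\theta(\omega)-\theta(\kappa\omega)\big).$$

Each of $|f_a^{(j)}(t)|$ for $j\le l$, and $|f_b(t)|/\nu$ when $\nu>0$, is at most

$$\frac{\sqrt\mu}{\pi}\left|\int_0^\infty g(\omega)\frac{\omega}{(1+i\omega)^3}\,e^{i(\omega t-\Theta(\omega))}d\omega\right|. \tag{16}$$

Here $g=\omega^j\max\{1,\omega\}^{-l}\mathbf 1_{\omega<1/\kappa}$ in the first case and $g=\mathbf 1_{\omega>1/\kappa}$ in the second. In both cases $0\le g\le1$, and $g$ has total variation at most two.

The power series and (15) give

$$\theta''(\omega)=
\begin{cases}
\displaystyle\ \ \frac2\pi\sum_{k\ge1}\frac{2k}{2k+1}\,\omega^{2k-1}, & 0<\omega<1,\\[8pt]
\displaystyle-\frac2\pi\sum_{k\ge0}\frac{2k+2}{2k+1}\,\omega^{-2k-3}, & \omega>1 .
\end{cases}$$

Since $\Theta''(\omega)=l\big(\theta''(\omega)-\kappa^2\theta''(\kappa\omega)\big)$, there are three cases.

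- For $0<\omega<1$, all terms of the difference are positive, and $\Theta''\ge\frac4{3\pi}l(1-\kappa^3)\omega\gtrsim\mu\omega$.
- For $1<\omega<1/\kappa$, we have $\Theta''\le l\theta''(\omega)\le-\frac4\pi\mu\omega^{-3}$.
- For $\omega>1/\kappa$, all terms are again positive, and $\Theta''\ge\frac4\pi l(\kappa^{-1}-1)\omega^{-3}\ge\frac4\pi\mu\omega^{-3}$.

Van der Corput's lemma [16, Ch. VIII] states that if a smooth real phase $\phi$ satisfies $|\phi''|\ge\beta>0$ on an interval $I$, then for a smooth amplitude $\varphi$,

$$\Big|\int_I\varphi\, e^{i\phi}\Big|\le8\beta^{-1/2}\Big(\sup_I|\varphi|+\int_I|\varphi'|\Big).$$

Apply it on each interval $(2^k,2^{k+1})$, $k\in\mathbb Z$, splitting the one that contains $1/\kappa$. At the points $1$ and $1/\kappa$, pass to the limit from compact subintervals.

For $k<0$, the amplitude and its variation are $\lesssim2^k$, and $|\Theta''|\gtrsim\mu2^k$. For $k\ge0$, they are $\lesssim2^{-2k}$, and $|\Theta''|\gtrsim\mu2^{-3k}$. The $k$-th interval therefore contributes $\lesssim\mu^{-1/2}2^{-|k|/2}$ to the integral. Summing over $k$ shows that (16) is $\lesssim1$, uniformly in $t$, $j$, $l$ and $\nu$. ∎

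## Appendix C: Proof of Theorem 3

The function $\Upsilon\ge1$ is nondecreasing in $|\omega|$. Hence $\Lambda\equiv\infty$ if (13) holds, and otherwise $\Lambda$ is a finite nonnegative harmonic function.

*Lower bound in (a).* Suppose $\Lambda$ is finite. Let $O_M$ be the outer function with $|O_M|=e^{-\Lambda}$ that is positive on the positive axis. Its boundary modulus is $1/\Upsilon$ almost everywhere. By the Paley–Wiener theorem, $\Phi_M=O_M/(1+s)^2$ is the Laplace transform of a real function $f$ that vanishes for $t<0$. It satisfies

$$\|f^{(j)}\|_\infty\le\frac1{2\pi}\int_{\mathbb R}\frac{|\omega|^j\,d\omega}{\Upsilon(\omega)(1+\omega^2)}\le\frac{M_j}2 .$$

Using this $f$ in (12) shows that $V\Phi_M(Z)\eta\in\mathcal X(t_*)$ for all $\eta$ in a ball independent of $M$ and $t_*$. Therefore $\varrho_M\gtrsim\|\Phi_M(Z)\|$. This norm is at least the spectral radius, which is $\gtrsim e^{-\Lambda_*}$.

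*Upper bound in (a).* Choose $t_k\to\infty$ and admissible trajectories $(x^k,w^k)$ with zero output on $[0,t_k]$ and $\|x_u^k(t_k)\|\to\varrho_M$. On these intervals, $\dot x^k=A_Lx^k+B_Lw^k$. Extend $w^k(t_k+\cdot)$ by zero and pass to a weak-$*$ convergent subsequence in $L^\infty(\mathbb R)$. Its limit $w$ satisfies the derivative bounds on all of $\mathbb R$. Put

$$e(t)=\int_0^\infty e^{A_L\tau}B_Lw(t-\tau)\,d\tau,\qquad v=Ce+Dw .$$

Then $x^k(t_k+t)\to e(t)$ boundedly for $t\le0$. Hence $\|e_u(0)\|=\varrho_M$ and $v=0$ almost everywhere on $t<0$. Also, $\|v^{(j)}\|_\infty\lesssim M_j$, and (6) holds.

Let $Y$ be the Laplace transform of $v$. Since $e_u$ is bounded,

$$e_u(0)=-\int_0^\infty e^{-Zt}G_uv(t)\,dt=-\frac1{2\pi i}\oint(sI-Z)^{-1}G_uY(s)\,ds, \tag{17}$$

where the contour surrounds the spectrum of $Z$ in the right half-plane.

The transform of $v^{(j)}$ is $s^jY(s)$, so $\|Y(s)\|\lesssim1/(\Upsilon(|s|)\operatorname{Re}s)$. For $\sigma>0$, each component of $\sigma Y(\sigma+\cdot)$ is thus bounded and analytic in the right half-plane, with boundary modulus $\lesssim1/\Upsilon(\omega)$. The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values. This gives

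$$\|Y(s)\|\lesssim\sigma^{-1}e^{-\Lambda(s-\sigma)}\qquad(\operatorname{Re}s>\sigma).$$

If $\Lambda\equiv\infty$, then $Y=0$ and $\varrho_M=0$. Otherwise, take $\sigma=\sigma_0/(1+\Lambda_*)$. Here $\sigma_0>0$ is fixed and is at most one quarter of every $\operatorname{Re}z$ and of every distance between distinct eigenvalues $z$ of $Z$. In (17), use the circles $|s-z|=\sigma$. On them, Harnack's inequality gives

$$\Lambda(s-\sigma)\ge\Big(1-\frac{4\sigma}{\operatorname{Re}z}\Big)\Lambda(z)\ge\Lambda_*-1 .$$

The resolvent has norm $\lesssim\sigma^{-q}$, and the contour has length $\lesssim\sigma$. Thus $\varrho_M\lesssim\sigma^{-q}e^{-\Lambda_*}$, as required.

*Part (b).* Half the difference of two admissible trajectories with the same output is admissible and has zero output. The observer that returns all consistent states therefore has diameter at most $2\sup_{x\in\mathcal X(t)}\|x\|$. On $\mathcal X(t)$ with $t>0$, we have $x_1=0$ and $x_s=o(1)$. Part (a) now proves sufficiency. It also proves that (13) is necessary when $n_u>0$.

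Finally, suppose $n_r>0$. Controllability gives $B_r\ne0$, so the kernel of $[A_r\ \ B_r]$ has larger dimension than that of $B_r$. Hence there is an equilibrium $A_rx_r+B_ru_r=0$ with $x_r\ne0$. A small multiple of it, with either sign, is an admissible zero-output trajectory with constant input. No valid estimate can then shrink to a point. ∎
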